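# An Objective-Function-Free Variant of the Volumetric Algorithm for Linear and Convex Piecewise Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a convex piecewise linear function exactly over a polyhedron in $\mathbb R^m$ given by a separation oracle. The function is given by a subgradient oracle and a list of $p$ hyperplanes containing its breaks. Its slopes are arbitrary real numbers. We assume known numbers $R\ge\delta>0$ such that some minimizer has norm at most $R$ and lies either on, or at distance at least $\delta$ from, each constraint hyperplane and each break hyperplane. A variant of Vaidya's algorithm then needs $O(m\log(2m(p+1)R/\delta))$ oracle calls, with a number of real arithmetic operations per call that is polynomial in $m$ and $p$. For linear programs with $R/\delta\ge2m$, this number of calls is optimal among deterministic algorithms, up to a constant factor. As a consequence, a real-valued submodular function on $m$ elements can be minimized with $O(m^2\log m)$ evaluations and an expected $O(m^{\omega+1}\log m)$ real arithmetic operations.

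**Keywords:** Linear programming, Objective-function-free complexity, Volumetric barrier, Separation oracle, Submodular function minimization.

**AMS Mathematical Subject Classification:** 90C05, 90C25, 90C27

## 1 Introduction

This paper asks how many iterations are needed to reach an exact optimum when the bound may not depend on the objective function. Consider the linear program (LP)

$$\max\ b^Ty\quad\text{subject to}\quad y\in P:=\{y\in\mathbb R^m:\ A^Ty\le c\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has nonzero columns $a_1,\dots,a_n$. More generally, consider

$$\min\ f(y)\quad\text{subject to}\quad y\in P,\tag{2}$$

where $f$ is convex and piecewise linear.

Tardos [17] and Vavasis and Ye [19] solved (1) in time depending only on $A$; see [1, 4] for later developments. Kitahara and Tsuchiya [12] showed that a much simpler algorithm suffices if one only wants independence of $b$. For bounded $P$, their predictor-corrector algorithm takes $O(n^{3.5}\log(\bar\chi_A^*+n)+n^2\log\zeta_{(A,c)})$ iterations, where $\bar\chi^*_A$ and $\zeta_{(A,c)}$ are condition numbers of the constraints. A recent preprint [20] announces a strongly polynomial algorithm for explicitly given LPs. All these bounds grow polynomially with the number $n$ of inequalities.

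When $P$ is given by a separation oracle, objective-function-free bounds go back to Frank and Tardos [6]. Dadush, Végh and Zambelli [5] use $O(m^2\log(m/\delta'))$ calls, where $\delta'$ is a condition number of $(A,c)$. For convex functions with integral minimizers of norm at most $R$, Jiang [9] uses $O(m\log(mR))$ calls but exponential time. The polynomial-time versions [9, 11] use a nearly quadratic number of calls.

We obtain a nearly linear number of calls with polynomial work. We need a list of $p$ hyperplanes containing the breaks of $f$, with $p=0$ for (1). We also need a bound $R$ on the norm of some minimizer, and a lower bound $\delta$ on its nonzero distances to the constraint and break hyperplanes. The number of iterations is then

$$O\bigl(m\log(2m(p+1)R/\delta)\bigr).$$

Neither $n$ nor the slopes of $f$ appear. For 0/1 polytopes described by integer inequalities with polynomially bounded coefficients, this gives $O(m\log m)$ separation calls for every real objective.

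Allowing $p>0$ covers objectives with exponentially many real parameters, the main example being submodular function minimization. The table lists the best earlier bounds known to us that do not depend on the function values. Here $\omega>2$ is any exponent for which matrices can be multiplied in $O(m^\omega)$ operations.

| Algorithm | Evaluations | Other operations |
|---|---|---|
| Lee, Sidford and Wong [13] | $O(m^3\log^2m)$ | $m^4\log^{O(1)}m$ |
| Jiang [9] | $O(m^3\log\log m/\log m)$ | polynomial |
| Jiang [9] | $O(m^2\log m)$ | exponential |
| Jiang, Lee, Song and Zhang [11] | $O(m^3\log m)$ | $O(m^4\log m)$ |
| This paper, deterministic | $O(m^2\log m)$ | $O(m^7\log m)$ |
| This paper, randomized | $O(m^2\log m)$ | $O(m^{\omega+1}\log m)$ expected |

Our bounds also hold for line search in a submodular polyhedron from a given feasible point. For that problem, the discrete Newton method is known to need at most $O(m^2)$ submodular minimizations [7].

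The starting point is the observation in [12] that slacks below a threshold fixed by the constraints identify a face. We combine it with a second observation. If one can move a distance $\Delta$ along the gradient, in both directions, without leaving $P$ or crossing a break, then the gradient cut misses every minimizer by at least $\Delta$, whatever the size of the gradient. We choose the queries so that a fixed ball around a minimizer survives every cut. When no such cut is available, we identify a hyperplane through the minimizer. The cutting-plane process is never restarted, so one volume argument bounds the whole run.

Several ingredients are borrowed. The volumetric algorithm is Vaidya's [18]; see also [2]. Reducing the dimension when the localization set becomes thin is classical [8], and Jiang [9] amortized such reductions with a lattice potential. Our deterministic choice of query points follows Bang's lemma [3].

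The algorithm has restrictions. Unlike [12], it must be given its condition bounds. Unlike [5], it returns no dual certificate. Unlike [9], it needs the break hyperplanes and a slack gap for the constraints. We count arithmetic operations, comparisons and square roots on real numbers, and do not analyze bit lengths.

Section 2 gives the algorithm and the main theorem. Section 3 proves two geometric lemmas, and Section 4 completes the analysis. Section 5 treats linear programs and submodular functions, and Section 6 concludes. The Appendix proves the properties of the volumetric step that we use.

## 2 The problem and the volumetric algorithm

### 2.1 Assumptions

We are given a list of $p\ge0$ *break hyperplanes*. Two points are *compatible* if no break hyperplane separates them strictly. The hyperplanes $a_i^Ty=c_i$ are the *constraint hyperplanes*. We assume the following.

**A.1** Given $y$, a separation oracle either confirms that $y\in P$ or returns an inequality $a_i^Tu\le c_i$ of the system that $y$ violates.

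**A.2** The function $f:P\to\mathbb R$ is convex, and it is affine on every segment in $P$ with compatible endpoints. Given $y\in P$, an oracle returns $g$ such that $f(u)\ge f(y)+g^T(u-y)$ for all $u\in P$.

**A.3** Numbers $R\ge\delta>0$ are given. Problem (2) has a minimizer $y^*$ with $\|y^*\|\le R$ such that each constraint or break hyperplane either contains $y^*$ or is at distance at least $\delta$ from it.

The polyhedron need not be bounded or full-dimensional. Norms without subscripts are Euclidean, and $\|d\|_H=(d^THd)^{1/2}$. We put

$$L:=\log\bigl(2m(p+1)R/\delta\bigr).$$

The iteration count uses the objective only through the next lemma.

**Lemma 2.1** *The vector $g$ returned at $y\in P$ satisfies*

$$g^T(y^*-u)\le0\quad\text{whenever $u$ and $2y-u$ are compatible points of $P$.}\tag{3}$$

**Proof.** The function $f$ is affine on the segment from $u$ to $2y-u$, whose midpoint is $y$. The subgradient inequalities at the two endpoints therefore hold with equality. Hence

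$$f(y)+g^T(y^*-y)\le f(y^*)\le f(u)=f(y)+g^T(u-y).\qquad\blacksquare$$

### 2.2 Condition numbers

For an LP over a polytope, one pair $(R,\delta)$ serves all objectives. When $A$ has full row rank, let $\bar\chi_A=\max_J\|A_J^{-1}A\|$, the maximum being over the bases $J$. Following [12], let $\delta_{(A,c)}$ be the least nonzero value of $\min_y\|c_I-A_I^Ty\|$ over index sets $I$, and let $\zeta_{(A,c)}=\|c\|/\delta_{(A,c)}$.

**Proposition 2.1** *Let $P$ be a nonempty polytope. In each case below, A.3 holds for (1) with every $b\in\mathbb R^m$.*

*(a) The vertices of $P$ lie in $\{0,\dots,k\}^m$ with $k\ge1$, the data $A,c$ are integral, and the entries of $A$ are at most $M$ in absolute value. Here $R=k\sqrt m$ and $\delta=1/(M\sqrt m)$.*

*(b) We have $AA^T=I$ and $c\notin\operatorname{Im}A^T$. Here $R=\bar\chi_A\|c\|$ and $\delta=\delta_{(A,c)}$.*

**Proof.** Let $y^*$ be an optimal vertex. In case (a), its slacks are integers and $\|a_i\|\le M\sqrt m$.

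In case (b), write $y^*=A_J^{-T}c_J$ for a basis $J$. Then $\|y^*\|=\|A^Ty^*\|\le\bar\chi_A\|c\|$. Suppose constraint $i$ has slack $s_i>0$ at $y^*$. The equations indexed by $J\cup\{i\}$ are inconsistent, so $s_i\ge\delta_{(A,c)}$. Since $\|a_i\|\le1$, the distance to the hyperplane is at least $s_i$. ∎

The normalization $AA^T=I$ is obtained by a linear change of $y$, which changes neither $\bar\chi_A$ nor $\zeta_{(A,c)}$.

### 2.3 The volumetric step and its properties

The algorithm keeps a polytope

$$K=\{u\in\mathbb R^m:\ e_j^Tu\le\beta_j,\ j=1,\dots,\ell\}$$

and an interior point $z$. Let $B$ be the matrix with rows $e_j^T/(\beta_j-e_j^Tz)$, and let $H=B^TB$. The *width* of a unit vector $e$ is $w(e):=\|e\|_{H^{-1}}$. Thus $|e^Td|\le w(e)\|d\|_H$ for all $d$.

The following is a form of Vaidya's theorem [18]. We need it for arbitrary sequences of directions, so we prove it in the Appendix.

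**Proposition 2.2** *There are an absolute constant $\varepsilon\in(0,1/4)$ and a deterministic procedure* Cut *with the following properties. Start from $K=[-2R,2R]^m$ and $z=0$. For any unit vector $e$, the call* Cut$(e)$ *adds the inequality*

$$e^T(u-z)\le w(e)/\sqrt{4\varepsilon}.\tag{4}$$

*It may then delete inequalities and move $z$. Put $\Lambda:=3m/\varepsilon$. After any $t\ge0$ calls:*

*(a) $\ell\le m/\varepsilon$, and $\|u-z\|_H\le\Lambda$ for every $u\in K$;*

*(b) if $K$ contains a ball of radius $\Delta>0$, then $t\le(2m/\varepsilon)\log(2\Lambda R/\Delta)+4m$;*

*(c) the total work is $O((t+m)m^\omega)$.*

### 2.4 Thin hyperplanes and contraction

Fix the thresholds

$$W:=\frac{\delta}{2\Lambda},\qquad \Delta:=\frac{W}{4\Lambda(p+1)}.\tag{5}$$

The algorithm also keeps an affine subspace $F$. Let $\Pi$ be the orthogonal projector onto its direction space, and let $\pi(u)$ be the point of $F$ nearest to $u$.

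A hyperplane $a^Tu=\gamma$ is *transversal* if $\Pi a\ne0$. Its *normal* and its *residual* at $u\in F$ are then

$$e=\frac{\Pi a}{\|\Pi a\|},\qquad r(u)=\frac{a^Tu-\gamma}{\|\Pi a\|}.$$

Note that $r(u)-r(v)=e^T(u-v)$ for $u,v\in F$. A transversal hyperplane is *near* a point $y\in F$ if $|r(y)|\le\Delta$. It is *thin* if $w(e)\le W$.

To *contract* the hyperplane is to replace $F$ by their intersection. This replaces $\Pi$ by $\Pi-ee^T$ and costs $O(m^2)$ operations. A contraction leaves $K$ and $z$ unchanged, and $z$ need not lie in $F$.

### 2.5 The algorithm

**Modified volumetric algorithm**

Set $F=\mathbb R^m$, $K=[-2R,2R]^m$ and $z=0$.

1. Find $d$ with $\|d\|_H\le1/4$, and put $y=\pi(z+d)$, so that one of the following holds:
   - (i) no break hyperplane is near $y$;
   - (ii) a thin break hyperplane near $y$ has been found.
2. In case (ii), contract that hyperplane and go to step 1.
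3. Call the separation oracle at $y$. If it returns an inequality, go to step 6.
4. Obtain $g$ at $y$. If $\Pi g=0$, output $y$ and stop. Otherwise put $e=\Pi g/\|\Pi g\|$.
5. Call the separation oracle at $y+\Delta e$ and at $y-\Delta e$. If both points lie in $P$, call Cut$(e)$ and go to step 1.
6. Take an inequality just returned, and let $e'$ be its normal. If its hyperplane is thin, contract it. Otherwise call Cut$(e')$. Go to step 1.

An *iteration* is one pass starting at step 1. For a linear program, step 1 simply takes $d=0$. The general case is treated in Section 4.1.

### 2.6 Main result

**Theorem 2.1** *Under A.1–A.3, the algorithm outputs an exact minimizer of (2) after $O(mL)$ iterations. Each iteration makes at most one subgradient call and three separation calls. Apart from these calls, the algorithm can be implemented*

*(a) deterministically with $O\bigl(mL(m^\omega+pm^2+p^3)\bigr)$ operations, or*

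*(b) with an expected $O\bigl(mL(m^\omega+N)\bigr)$ operations, using uniform random numbers, where $N$ is the total number of nonzero coefficients in the equations of the break hyperplanes.*

*In (b), the correctness of the output and the bound on oracle calls do not depend on the random choices.*

## 3 Thin hyperplanes and deep cuts

In this section we show that the algorithm maintains the invariant

$$y^*\in F,\qquad \{u\in\mathbb R^m:\ \|u-y^*\|\le\Delta\}\subset K.\tag{6}$$

It holds initially because $\|y^*\|\le R$ and $\Delta\le R$.

Suppose (6) holds at the start of an iteration, and let $e$ be a unit vector with $\Pi e=e$. Then $e^T\pi(u)=e^Tu$ for all $u$. Step 1 and Proposition 2.2(a) give

$$|e^T(y-z)|\le w(e)/4,\qquad |e^T(y^*-z)|\le\Lambda w(e).\tag{7}$$

An inequality used in step 6 is violated at a point $y'\in F$ with $\|y'-y\|\le\Delta$, and it is satisfied at $y^*\in F$. Its hyperplane is therefore transversal, so step 6 is well defined. Moreover,

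$$r(y^*)\le0<r(y').\tag{8}$$

### 3.1 Contractions

**Lemma 3.1** *If (6) holds, every hyperplane contracted in the iteration contains $y^*$.*

**Proof.** Let the hyperplane be $a^Tu=\gamma$, with normal $e$. Since it is thin, (7) gives $|e^T(y^*-y)|\le(\Lambda+\frac14)W$.

In step 2 we have $|r(y^*)|\le|r(y)|+|e^T(y^*-y)|$. In step 6, relation (8) gives $|r(y^*)|\le e^T(y'-y^*)$. In both cases,

$$|r(y^*)|\le\Delta+(\Lambda+\tfrac14)W<2\Lambda W=\delta.$$

The distance from $y^*$ to the hyperplane is $|r(y^*)|\,\|\Pi a\|/\|a\|$, which is less than $\delta$. By A.3 it is zero. ∎

### 3.2 Cuts

**Lemma 3.2** *If (6) holds, a cut made in the iteration preserves (6).*

**Proof.** Deleting inequalities only enlarges $K$, and the right-hand side of (4) is at least $w(e)$. It therefore suffices to show that the direction $e$ of the cut satisfies

$$e^T(y^*-z)+\Delta\le w(e).\tag{9}$$

Consider first step 5. Both points $y\pm\Delta e$ lie in $P\cap F$. No transversal break hyperplane is near $y$, and the equation of any other break hyperplane is constant on $F$. Hence the two points are compatible. Apply (3) with $u=y-\Delta e$. Since $y^*-u$ is parallel to $F$, we may replace $g$ by $\Pi g$, and we obtain

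$$e^T(y^*-y)\le-\Delta.$$

Together with (7), this gives $e^T(y^*-z)+\Delta\le w(e)/4$.

Now consider step 6, and write $e$ for the normal of the inequality. By (8), $e^T(y^*-y')<0$, and so $e^T(y^*-y)<\Delta$. The hyperplane is not thin, so $w(e)>W\ge4\Delta$. By (7),

$$e^T(y^*-z)+\Delta<2\Delta+w(e)/4<w(e).\qquad\blacksquare$$

## 4 Convergence analysis

### 4.1 Choice of the query point

**Lemma 4.1** *Step 1 can be carried out without oracle calls, either deterministically in $O(m^\omega+pm^2+p^3)$ operations, or in an expected $O(m^\omega+N)$ operations.*

**Proof.** Assume $p\ge1$, and compute $H^{-1}$. Write $e_i$, $r_i$ and $w_i$ for the normal, residual and width of a transversal break hyperplane $i$. For $y=\pi(z+d)$ we have

$$r_i(y)=r_i(\pi(z))+e_i^Td.$$

*Randomized choice.* Draw $\xi$ uniformly from $[-1,1]^\ell$, and put

$$d=\frac{H^{-1}B^T\xi}{4\sqrt\ell}.$$

Since $BH^{-1}B^T$ is an orthogonal projector, $\|d\|_H\le1/4$. If no break hyperplane is near $y$, we have case (i). Otherwise pick one near hyperplane and compute its width. If it is thin, we have case (ii). If not, draw again.

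The vector $BH^{-1}e_i$ has norm $w_i$, so one of its coordinates has absolute value at least $w_i/\sqrt\ell$. Condition on the other coordinates of $\xi$. Then $r_i(y)$ is uniform on an interval of length at least $w_i/(2\ell)$. If $w_i>W$, it follows that

$$\Pr[\,|r_i(y)|\le\Delta\,]\le\frac{4\ell\Delta}{W}\le\frac1{3(p+1)}.$$

A draw is therefore repeated with probability at most $1/3$. We store the numbers $\|\Pi a\|^2$ for the break hyperplanes, and update them in $O(N)$ operations at each contraction. Each draw then costs $O(m^2+N)$ operations.

*Deterministic choice.* We use a local search form of Bang's argument [3]. Put

$$v_i=H^{-1}e_i/w_i,\qquad\rho_i=r_i(\pi(z))/w_i,\qquad\theta=\frac1{4p}.$$

Then $\|v_i\|_H=1$ and $r_i(y)=w_i(\rho_i+v_i^THd)$. Let $I$ be the set of transversal break hyperplanes with $|\rho_i|\le1$. For $\eta\in\{-1,1\}^I$, define

$$d=\theta\sum_{i\in I}\eta_iv_i,\qquad\Psi(\eta)=\tfrac12\|d\|_H^2+\theta\sum_{i\in I}\eta_i\rho_i.$$

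Always $\|d\|_H\le1/4$ and $-1/4\le\Psi\le9/32$. Reversing the sign $\eta_i$ changes $\Psi$ by

$$2\theta\bigl(\theta-\eta_i(\rho_i+v_i^THd)\bigr).$$

While some $i\in I$ has $|\rho_i+v_i^THd|<\theta/2$, reverse $\eta_i$. Each reversal raises $\Psi$ by more than $\theta^2$, so there are at most $9p^2$ reversals.

At the end, $|\rho_i+v_i^THd|\ge\theta/2$ for all $i\in I$. The same holds outside $I$, where $|\rho_i|>1$. A hyperplane that is not thin thus has $|r_i(y)|>W/(8p)>\Delta$. Every near hyperplane is therefore thin, and (i) or (ii) holds.

The numbers $v_i^THv_j$ can be computed in $O(pm^2+p^2m)$ operations, after which each reversal costs $O(p)$. This gives the stated bound. ∎

### 4.2 Number of iterations

We state the count in a slightly more general form, which we will need for line search.

**Theorem 4.1** *Assume A.1, and let $y^*$ be any point of $P$ that satisfies the norm and distance conditions of A.3. Suppose that each vector $g$ supplied in step 4 satisfies (3); it may depend on earlier queries. Then the algorithm stops after $O(mL)$ iterations, within the operation bounds of Theorem 2.1. The final point $y\in P$ and the final vector $g$ satisfy*

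$$g^T(y^*-y)=0.$$

**Proof.** Lemmas 3.1 and 3.2 use only these hypotheses, so (6) holds throughout. Every iteration except the last makes one contraction or one cut. Each contraction lowers $\dim F$, so there are at most $m$ contractions. By (5), (6) and Proposition 2.2(b), the number of cuts is at most

$$\frac{2m}{\varepsilon}\log\frac{16\Lambda^3(p+1)R}{\delta}+4m=O(mL).$$

Hence the algorithm stops in step 4 after $O(mL)$ iterations. At that moment $\Pi g=0$ and $y,y^*\in F$, which gives the equality. The operation bounds follow from Proposition 2.2(c) and Lemma 4.1. ∎

**Proof of Theorem 2.1.** By Lemma 2.1, Theorem 4.1 applies. The output $y\in P$ satisfies $f(y^*)\ge f(y)+g^T(y^*-y)=f(y)$, so it is a minimizer. ∎

## 5 Consequences

### 5.1 Linear programs

Take $f(y)=-b^Ty$ and $p=0$, and apply Proposition 2.1.

**Corollary 5.1** *Under A.1 and A.3, problem (1) is solved exactly and deterministically with $O(m\log(2mR/\delta))$ separation calls and $O(m^{\omega+1}\log(2mR/\delta))$ further operations. For every real $b$, the number of iterations is*

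*(a) $O(m\log(2mkM))$ in the setting of Proposition 2.1(a), given $k$ and $M$;*

*(b) $O(m\log(2m\bar\chi_A\zeta_{(A,c)}))$ in the setting of Proposition 2.1(b), given the values of $R$ and $\delta$ stated there.*

Part (b) is the bounded case of [12], with the factors $n^{3.5}$ and $n^2$ both replaced by $m$. It involves $\bar\chi_A$, whereas the bound in [12] involves the infimum $\bar\chi^*_A$ over column scalings.

A standard adversary argument shows that the number of calls cannot be reduced, even when there is no objective.

**Proposition 5.1** *If $R/\delta\ge2m$, every deterministic algorithm for (1) under A.1 and A.3 needs $\Omega(m\log(2mR/\delta))$ separation calls in the worst case. This holds even for $b=0$.*

**Proof.** Scale so that $\delta=1$. Let $k=2^h$ be the largest power of two not exceeding $R/\sqrt m$. Then $k\ge\max\{2,\sqrt{R/2}\}$, so $h=\Omega(\log(2mR))$.

For $x\in\{0,\dots,k-1\}^m$, consider the system consisting of all inequalities $y_j\le t$ and $y_j\ge t$, with $t\in\{0,\dots,k-1\}$, that hold at $x$. It defines $P=\{x\}$ and satisfies A.3.

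The adversary keeps a box of candidates $x$. At a new query $y$, it picks a coordinate $j$ with at least two remaining values, and lets $t$ be the largest value in the lower half. If $y_j>t$, it returns $y_j\le t$. Otherwise it returns $y_j\ge t+1$. Half of the candidates survive each answer, so $mh$ calls are necessary. ∎

### 5.2 Submodular functions

Let $m\ge2$. Let $\varphi$ be a real-valued submodular function on the subsets of $\{1,\dots,m\}$, given by an evaluation oracle, with $\varphi(\emptyset)=0$. Write $x(S)=\sum_{j\in S}x_j$.

We recall the following facts [14]. The Lovász extension

$$f(y)=\int_0^1\varphi(\{j:y_j>t\})\,dt$$

is convex on $P=[0,1]^m$, and the indicator vector of any minimizer of $\varphi$ minimizes $f$. Given $y\in P$, order the coordinates so that $y_{j_1}\ge\dots\ge y_{j_m}$, and put

$$S_i=\{j_1,\dots,j_i\},\qquad x_{j_i}=\varphi(S_i)-\varphi(S_{i-1}).$$

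This *greedy vector* $x$ is a subgradient at $y$ and costs $m$ evaluations. It satisfies $x(S)\le\varphi(S)$ for all $S$, with equality for each $S_i$. Finally, $f(u)=x^Tu$ for all $u\in P$ with $u_{j_1}\ge\dots\ge u_{j_m}$.

**Corollary 5.2** *A minimizer of $\varphi$ can be found with $O(m^2\log m)$ evaluations. The further work is $O(m^7\log m)$ operations deterministically, or an expected $O(m^{\omega+1}\log m)$ operations.*

**Proof.** Take the break hyperplanes $y_i=y_j$ for $i<j$. Two compatible points admit a common ordering of their coordinates, so A.2 holds. Every 0/1 vector satisfies the norm and distance conditions of A.3 with $R=\sqrt m$ and $\delta=1/\sqrt2$. Thus $p,N=O(m^2)$ and $L=O(\log m)$.

Theorem 2.1 finds a minimizer $y$ of $f$ using $O(m\log m)$ greedy vectors. The integrand defining $f(y)$ is at least $\min\varphi$, and it equals $\varphi(\{j:y_j>0\})$ for small $t$. Hence $\{j:y_j>0\}$ minimizes $\varphi$. ∎

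For line search, we subtract the starting point from $\varphi$, so that the search starts at the origin and $\varphi\ge0$.

**Corollary 5.3** *Suppose $\varphi\ge0$, and let $v\in\mathbb R^m$ have a positive entry. Then*

$$\lambda^*=\max\{\lambda:\ \lambda v(S)\le\varphi(S)\text{ for all }S\}$$

*can be computed exactly within the bounds of Corollary 5.2.*

**Proof.** We have $\lambda^*=\min\{\varphi(S)/v(S):v(S)>0\}\ge0$. Let $S^*$ attain this minimum, and let $y^*$ be its indicator vector. Use the same cube and break hyperplanes as above.

We keep a number $\lambda\ge\lambda^*$, initially $\varphi(\{j\})/v_j$ for some $j$ with $v_j>0$. At a query $y$ in step 4, compute the sets $S_i$ and the greedy vector $x$. Replace $\lambda$ by the minimum of $\lambda$ and the ratios $\varphi(S_i)/v(S_i)$ with $v(S_i)>0$. Return $g=x-\lambda v$.

By the update and because $\varphi\ge0$, we have $g(S_i)\ge0$ for every $i$. Suppose $u$ and $2y-u$ are compatible points of $P$. Then $y_i\ge y_j$ implies $u_i\ge u_j$, since otherwise the break hyperplane of the pair $i,j$ would separate them strictly. So $u$ is a nonnegative combination of the indicator vectors of the $S_i$, and $g^Tu\ge0$. On the other hand,

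$$g^Ty^*\le\varphi(S^*)-\lambda v(S^*)=(\lambda^*-\lambda)v(S^*)\le0.\tag{10}$$

This proves (3), and Theorem 4.1 applies. At termination, $g^Ty^*=g^Ty\ge0$, where the inequality is the case $u=y$ above. By (10), $\lambda=\lambda^*$. ∎

Finally, consider a real-valued $\mathrm L^\natural$-convex function on $\{0,\dots,k\}^m$, where $k\ge1$. The hyperplanes $y_i=t$ and $y_i-y_j=t$, with integers $|t|\le k$, triangulate $[0,k]^m$. The piecewise linear extension of the function over this triangulation is convex [15, Chapter 7].

**Corollary 5.4** *Such a function can be minimized with $O(m^2\log(mk))$ evaluations and an expected $O\bigl((m^\omega+m^2\log k)\,m\log(mk)\bigr)$ further operations.*

**Proof.** Apply Theorem 2.1 to the extension, with $p=O(m^2k)$, $R=k\sqrt m$ and $\delta=1/\sqrt2$. A subgradient at $y$ is obtained from the values at the $m+1$ vertices of a simplex containing $y$. For the output $y$, the best of these vertices is a minimizer.

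Among parallel break hyperplanes, only the one whose integer $t$ is nearest to $y_i$, or to $y_i-y_j$, can be near $y$. Bisection finds these candidates in $O(m^2\log(2k))$ operations. This replaces the term $N$ in the randomized part of Lemma 4.1. ∎

## 6 Conclusion

Given a known norm bound and slack gap at one minimizer, an arbitrary real linear objective can be optimized exactly with the same order of separation calls that feasibility alone requires. A convex piecewise linear objective with $p$ known break hyperplanes adds only a factor $p+1$ inside the logarithm.

Our bounds depend on $c$ through $R/\delta$, so they do not depend on the matrix alone. Two further questions remain. The first is whether the fast leverage score updates of [10] can reduce the work to nearly $m^3L$ operations. The second is whether the parameter $\delta$ can be estimated during the run, as the condition number is in the layered-step algorithm of [16], while keeping the same number of calls.

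## A The proof of Proposition 2.2

The argument follows the outline of [2, 18]. We take $\varepsilon$ to be a sufficiently small absolute constant.

For $u$ in the interior of $K$, put

$$s_j(u)=\beta_j-e_j^Tu,\qquad H(u)=\sum_j\frac{e_je_j^T}{s_j(u)^2},\qquad V(u)=\tfrac12\log\det H(u).$$

At the current point $z$, let $\sigma_j$ be the diagonal entries of the projector $G=BH^{-1}B^T$. They sum to $m$. Let $\mu=\min_j\sigma_j$. For a direction $d$, put $h_j=e_j^Td/s_j(z)$, and define the matrix $Q$ by $\|d\|_Q^2=\sum_j\sigma_jh_j^2$. Then

$$\|d\|_H^2=\sum_jh_j^2,\qquad\nabla V(z)^Td=\sum_j\sigma_jh_j,\qquad|h_j|\le\|d\|_Q/\sqrt\mu.$$

Let $\lambda=\|\nabla V(z)\|_{Q^{-1}}$. If all $h_j<1$, then

$$-\sum_j\sigma_j\log(1-h_j)\le V(z+d)-V(z)\le\tfrac12\sum_j\sigma_j\bigl((1-h_j)^{-2}-1\bigr).\tag{11}$$

The left inequality holds because, by the Cauchy–Binet formula, $\log\det$ is convex in the logarithms of the weights of the terms $e_je_j^T$. The right one follows from $\log\det M\le\operatorname{tr}M-m$ for positive definite $M$.

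**Lemma A.1**

*(a) If $\lambda>0$ and $0<q\le\sqrt\mu/10$, the step $d=-(q/\lambda)Q^{-1}\nabla V(z)$ lowers $V$ by at least $\lambda q-2q^2$.*

*(b) If $\lambda\le\sqrt\mu/10$, then $V\ge V(z)-\lambda^2$ on the interior of $K$, and $\|u-z\|_H\le3m/\mu$ on $K$.*

**Proof.** (a) Here $|h_j|\le1/10$, so $\frac12((1-h_j)^{-2}-1)\le h_j+2h_j^2$. Apply (11).

(b) Let $d=u-z$ and $q=\|d\|_Q$. For $h<1$ we have $-\log(1-h)\ge h+h^2/(2+2|h|)$. Hence, for interior $u$,

$$V(u)-V(z)\ge-\lambda q+\frac{q^2}{2(1+q/\sqrt\mu)}.$$

If $q\le\sqrt\mu$, this is at least $-\lambda q+q^2/4\ge-\lambda^2$. Otherwise it is at least $q(\sqrt\mu/4-\lambda)>0$.

For $u\in K$, put $T=\sum_j\sigma_j|h_j|$. Since $h_j\le1$ and $q\le T/\sqrt\mu$,

$$T\le2m-\sum_j\sigma_jh_j\le2m+\lambda q\le2m+T/10.$$

Thus $\|d\|_H\le T/\mu\le3m/\mu$. ∎

We call $z$ *centered* if $\lambda\le\min\{\mu,\varepsilon\}$.

**Lemma A.2** *Suppose $0<\nu\le\min\{\mu,\varepsilon\}$ and $\lambda\le30\nu$. Then $O(1)$ steps of Lemma A.1(a), with $q=\lambda/4$, reach a centered point. They lower $V$ by at most $900\nu^2$ in total.*

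**Proof.** For small $\varepsilon$ we have $30\nu\le\sqrt{\nu/2}/10$. By Lemma A.1(b), $V$ cannot fall more than $900\nu^2$ below its initial value.

Consider an iterate at which $\mu\ge\nu/2$ and $V$ is at most its initial value. Lemma A.1(a) with $q=30\nu$ shows that $\lambda\le90\nu$. The step with $q=\lambda/4$ is therefore admissible. If the iterate is not centered, then $\lambda>\nu/2$, and the step lowers $V$ by at least $\lambda^2/8>\nu^2/32$. There can be at most $28800$ such steps.

Each step changes each slack by a relative amount of at most $30\nu/\sqrt{\nu/2}\le43\sqrt\varepsilon$. If all slacks change by factors in $[\alpha^{-1},\alpha]$, each $\sigma_j$ changes by a factor in $[\alpha^{-4},\alpha^4]$. So for small $\varepsilon$, the condition $\mu\ge\nu/2$ persists through all these steps. ∎

Next we compare, at the same point $z$, a system containing an inequality with index $0$ and the system without it. Primes refer to the smaller system. Suppose $\sigma_0<1$, and put $\tau=\sigma_0/(1-\sigma_0)$. By the Sherman–Morrison formula,

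$$\tau=\frac{e_0^T(H')^{-1}e_0}{s_0^2},\qquad \sigma_j'=\sigma_j+\frac{G_{j0}^2}{1-\sigma_0}\quad(j\ne0).$$

Also $V(z)-V'(z)=\frac12\log(1+\tau)$.

**Lemma A.3** *If $\tau\le4\mu'$, then $(1-\sigma_0)\sigma'_j\le\sigma_j\le\sigma'_j$ for $j\ne0$, and*

$$(1-\sigma_0)Q'\preceq Q\preceq(1+4\sigma_0)Q',\qquad\|\nabla V(z)-\nabla V'(z)\|_{(Q')^{-1}}\le3\sigma_0.$$

**Proof.** The first claim follows from $G_{j0}^2\le\sigma_j\sigma_0$. For every $d$ we have $h_0^2\le\tau\|d\|_{H'}^2\le4\|d\|_{Q'}^2$. These two facts give the comparison of $Q$ and $Q'$.

The differences $\sigma'_j-\sigma_j$ are nonnegative, are at most $\sigma_0\sigma'_j$, and sum to $\sigma_0$. By the Cauchy–Schwarz inequality,

$$\Bigl|\sigma_0h_0-\sum_{j\ne0}(\sigma'_j-\sigma_j)h_j\Bigr|\le2\sigma_0\|d\|_{Q'}+\sigma_0\|d\|_{Q'}.\qquad\blacksquare$$

**Proof of Proposition 2.2.** Between calls we keep $\lambda\le\varepsilon\le\mu$. This holds initially, when $\lambda=0$ and $\mu=1/2$. It implies (a), by $\sum_j\sigma_j=m$ and Lemma A.1(b).

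The procedure Cut first adds (4), for which $\tau=4\varepsilon$. By Lemma A.3, the new system has $\mu\ge\varepsilon/2$ and $\lambda\le13\varepsilon/\sqrt{1-4\varepsilon}\le15\varepsilon$. We center it by Lemma A.2 with $\nu=\varepsilon/2$. The net increase of $V(z)$ is at least

$$\tfrac12\log(1+4\varepsilon)-225\varepsilon^2\ge3\varepsilon/2.$$

Then, as long as $\mu<\varepsilon$, the procedure deletes an inequality with $\sigma_0=\mu$ and centers again. Here $\mu'\ge\mu$ and $\tau\le2\mu$. Lemma A.3 gives $\lambda'\le(\sqrt{1+4\varepsilon}+3)\mu$, so Lemma A.2 applies with $\nu=\mu$. The net decrease of $V(z)$ is at most

$$-\tfrac12\log(1-\varepsilon)+900\varepsilon^2\le\varepsilon.$$

When the deletions end, we again have $\lambda\le\varepsilon\le\mu$.

During $t$ calls there are at most $t+2m$ deletions. The initial value of $V(z)$ is $-m\log(\sqrt2R)$. Hence, after $t$ calls,

$$V(z)\ge-m\log(\sqrt2R)+\varepsilon t/2-2m\varepsilon.$$

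If $K$ contains a ball of radius $\Delta$, applying (a) to the ends of its diameters gives $H\preceq(\Lambda/\Delta)^2I$. Then $V(z)\le m\log(\Lambda/\Delta)$, and (b) follows.

Finally, each addition, deletion or centering step needs a constant number of products and inversions of matrices of order $O(m)$. This proves (c). ∎
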